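\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mbi}{\mathbf{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Derivation of the marginal stability criterion\\ for scalar recurrence equations\\ by a single integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of wave propagation in predictive coding networks by Faye, Fouilh\'e and VanRullen rests on a stability criterion that goes back to Thom\'ee. It concerns scalar, linear, constant-coefficient recurrence equations on $\Z$ whose amplification factor is smooth and has modulus less than one, except at finitely many tangency points of dissipative type. It asserts that bounded data produce solutions that are bounded uniformly in time. Here, we prove this criterion by one integration by parts, for any number of tangency points, with arbitrary wave speeds and arbitrary even orders of dissipation. The key step bounds the $\ell^1$ norm of the fundamental solution by a positive integral in which the wave speeds do not appear. The solution therefore does not have to be decomposed into separate waves, and neither $L^2$ theory nor complex analysis is needed. We also obtain an explicit stability bound for the scalar predictive coding model, outside three degenerate parameter cases.
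\end{abstract}

\section{Introduction}

In a hierarchical network with predictive coding dynamics, each layer is repeatedly updated from its neighbors. Faye, Fouilh\'e and VanRullen~\cite{FFV} studied a linear version of these dynamics and described how activity travels across the layers. The regime of interest is the marginally stable one, in which the amplification factor touches the unit circle without leaving the closed unit disk. Theorem~1 of~\cite{FFV} gives conditions at the tangency points under which solutions stay bounded. It is quoted there from the literature on difference schemes and convolution powers.

The criterion appears in the work of Thom\'ee~\cite{Thomee}, and closely related results on powers of Fourier series are due to Hedstrom~\cite{Hedstrom} and Newman~\cite{Newman}. More recently, the fundamental solution has been described pointwise. For instance, Diaconis and Saloff-Coste~\cite{DSC} proved generalized Gaussian bounds for one tangency point, and Randles and Saloff-Coste~\cite{RSC} proved local limit theorems. Coulombel and Faye~\cite{CF22,CF24} and Coeuret~\cite{Coeuret} obtained Gaussian bounds and expansions for several tangency points, and Bellotti~\cite{Bellotti} has extended this route to stability to vectorial schemes. The Gaussian bounds rely on contour deformation and give much more than stability.

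The shortest earlier proof known to us is the Fourier multiplier argument of Brenner, Thom\'ee and Wahlbin~\cite{BT,BTW}. A partition of unity splits the fundamental solution into one wave per tangency point. Each wave is then recentered according to its own speed, and its $\ell^1$ norm is estimated from two $L^2$ norms by the Carlson--Beurling inequality. The splitting is needed because this inequality measures concentration around a single center, whereas waves with different speeds drift apart.

Here, we give a proof that does without the splitting, the recentering and the $L^2$ inequality. We regard the whole Fourier integrand as one exponential with a complex phase, and integrate by parts once on the whole circle. This bounds the fundamental solution by a superposition of Lorentzian profiles, one for each frequency. The mass of a Lorentzian can be estimated without knowing its center, so the speeds drop out when we sum over the layers. The regularized integration by parts that we use is a standard device for oscillatory integrals with real phase, see for example~\cite[Chapter~8]{BCD}. Our contribution is to apply it with the amplitude absorbed into the phase and to sum under the integral sign. We are not aware of an earlier occurrence of the resulting inequality~\eqref{mass}. The complete proof of the criterion is in Section~\ref{sec:proof}, and Section~\ref{sec:beyond} gives two by-products.

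\section{Model description}

With identity connection matrices and infinitely many layers, the model of~\cite{FFV} is
\begin{equation}\label{model}
e_j^{n+1}=\beta e_{j-1}^{n+1}+\alpha e_{j-1}^n+(1-\beta-\lambda-\alpha)e_j^n+\lambda e_{j+1}^n,\qquad e_j^0=h_j,\qquad j\in\Z,
\end{equation}
where $0\leq\beta<1$. Its amplification factor is the smooth function on $\T:=\R/2\pi\Z$ given by
\begin{equation}\label{rho}
\rho(\theta)=\frac{\alpha e^{-\mbi\theta}+1-\beta-\lambda-\alpha+\lambda e^{\mbi\theta}}{1-\beta e^{-\mbi\theta}}.
\end{equation}
The fundamental solution $\G^n$ and the solution with data $h\in\ell^\infty(\Z)$ are
\begin{equation}\label{green}
\G_j^n=\frac1{2\pi}\int_\T e^{\mbi j\theta}\rho(\theta)^n\,\md\theta,\qquad e_j^n=\sum_{\ell\in\Z}\G^n_{j-\ell}h_\ell .
\end{equation}

The particular form \eqref{rho} is only used in Section~\ref{sec:explicit}. Elsewhere, $\rho$ is any function in $C^\infty(\T;\C)$, and \eqref{green} defines the evolution. This covers \eqref{model}, as well as every scalar one-step scheme whose symbol is holomorphic near the unit circle. Since $\rho$ is smooth, $\G_j^n=\mathcal{O}(j^{-2})$ for each fixed $n$, so $\G^n\in\ell^1(\Z)$.

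The evolution is called \emph{marginally stable} if there is $C>0$ such that $\|e^n\|_{\ell^\infty}\leq C\|h\|_{\ell^\infty}$ for all $h\in\ell^\infty(\Z)$ and $n\geq1$. The following statement contains \cite[Theorem~1]{FFV}.

\begin{thm}\label{thm:main}
Let $\rho\in C^\infty(\T;\C)$ satisfy $|\rho|=1$ at distinct points $\theta_1,\dots,\theta_K\in\T$, $K\geq1$, and $|\rho|<1$ elsewhere. Assume that for each $k$,
\begin{equation}\label{hyp}
\frac{\rho(\theta_k+\theta)}{\rho(\theta_k)}=\exp\left(-\mbi c_k\theta-\sigma_k\theta^{2\mu_k}+\mathcal{O}(|\theta|^{2\mu_k+1})\right)\quad\text{as }\theta\to0,
\end{equation}
where $c_k\in\R$, $\Re\sigma_k>0$ and $\mu_k\geq1$ is an integer. Then $\sup_{n\geq1}\|\G^n\|_{\ell^1}<\infty$, and the evolution is marginally stable.
\end{thm}

Since $\|e^n\|_{\ell^\infty}\leq\|\G^n\|_{\ell^1}\|h\|_{\ell^\infty}$, only the bound on $\G^n$ needs a proof. Throughout, $C$ denotes positive constants independent of $n$, $j$ and $\theta$.

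\section{The stability criterion}\label{sec:proof}

\subsection{One integration by parts}

We begin with an inequality for general periodic functions. The free function $s$ will be the width of the wave, measured in layers.

\begin{lem}\label{lem:key}
Let $f\in C^2(\T;\C)$, and let $s\in C^1(\T;\R)$ satisfy $s\geq1$. Put $f_j:=\frac1{2\pi}\int_\T e^{\mbi j\theta}f\,\md\theta$, and $v:=f'/f$ on $\Omega:=\{f\neq0\}$. Then
\begin{align}
|f_j|&\leq\frac1{2\pi}\int_\Omega|f|\,\frac{s^2+|s'|+|v'|}{s^2+|v+\mbi j|^2}\,\md\theta,\qquad j\in\Z,\label{point}\\
\sum_{j\in\Z}|f_j|&\leq\int_\Omega|f|\left(s+\frac{|s'|+|v'|}{s}\right)\md\theta.\label{mass}
\end{align}
\end{lem}

\begin{proof}
Fix $j$. On $\Omega$, set
\[
F:=e^{\mbi j\theta}f,\qquad u:=v+\mbi j,\qquad D:=s^2+|u|^2,\qquad H:=\frac{F\bar u}{D}.
\]
Since $F'=uF$, we have
\[
F-H'=F\left(\frac{s^2}{D}-\Big(\frac{\bar u}{D}\Big)'\right)
=F\left(\frac{s^2}{D}-\frac{s^2\bar u'-\bar u^2u'-2ss'\bar u}{D^2}\right).
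\]
As $u'=v'$ and $2s|u|\leq D$, it follows that
\[
|F-H'|\leq|f|\,\frac{s^2+|s'|+|v'|}{D}.
\]
We may assume that the integral in \eqref{point} is finite, so that $H'$ is integrable on $\Omega$. Then $\int_\Omega H'=0$. Indeed, either $\Omega=\T$ and $H$ is periodic, or $\Omega$ is a disjoint union of open arcs at whose ends $|H|\leq|f|$ tends to zero. Hence $2\pi f_j=\int_\Omega(F-H')$, which gives \eqref{point}.

For every $y\in\R$, bounding the two largest terms by $s^{-2}$ and the others by an integral yields
\[
\sum_{j\in\Z}\frac1{s^2+(j+y)^2}\leq\frac2{s^2}+\int_\R\frac{\md x}{s^2+x^2}\leq\frac{2\pi}{s}.
\]
Summing \eqref{point} under the integral sign, and using $|v+\mbi j|\geq|j+\Im v|$, we obtain \eqref{mass}.
\end{proof}

To apply the lemma to $f=\rho^n$, we introduce
\[
\omega:=(\rho'/\rho)'\quad\text{on }\Omega=\{\rho\neq0\},\qquad M:=\max_\T|\rho\rho''-(\rho')^2|,
\]
so that $|\rho|^2|\omega|\leq M$. Inequality \eqref{mass} becomes
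\begin{equation}\label{master}
\|\G^n\|_{\ell^1}\leq\int_\Omega|\rho|^n\left(s+\frac{|s'|+n|\omega|}{s}\right)\md\theta.
\end{equation}
Only $|\rho|$ and the second derivative of $\log\rho$ enter this bound, and neither is affected by the term $-\mbi c_k\theta$ in \eqref{hyp}.

\subsection{Study of the amplification factor function}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $\theta$, the exponent in \eqref{hyp} is the principal logarithm of the left-hand side. It is therefore smooth, and its second derivative is $\omega(\theta_k+\theta)$. By Taylor's formula there are $\varepsilon,b>0$ such that the arcs $I_k:=[\theta_k-\varepsilon,\theta_k+\varepsilon]$ are disjoint and
\begin{equation}\label{local}
|\rho(\theta_k+\theta)|\leq e^{-b\theta^{2\mu_k}},\qquad|\omega(\theta_k+\theta)|\leq C\theta^{2\mu_k-2},\qquad|\theta|\leq\varepsilon.
\end{equation}
Outside these arcs, $|\rho|\leq q$ for some $q\in(0,1)$.

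Let $n\geq2$. In \eqref{master} we take $s:=n^{a}$, where $a:\T\to[0,1]$ is a fixed $C^1$ function equal to $1/(2\mu_k)$ on $I_k$. (If all the $\mu_k$ agree, a constant will do.) On $I_k$, the function $s$ is the constant $s_k:=n^{1/(2\mu_k)}$. By \eqref{local} and the substitution $x=s_k\theta$, this arc contributes at most
\[
\int_\R e^{-bx^{2\mu_k}}\left(1+Cx^{2\mu_k-2}\right)\md x,
\]
which is finite and independent of $n$. Outside the arcs, we use $1\leq s\leq n$, $|s'|/s=|a'|\log n$ and $|\rho|^2|\omega|\leq M$. The integrand is then at most $Cnq^{n-2}$, which is bounded in $n$. Since also $\G^1\in\ell^1(\Z)$, the theorem follows.
\end{proof}

\section{Beyond the stability criterion}\label{sec:beyond}

\subsection{An explicit bound for the predictive coding model}\label{sec:explicit}

For the model \eqref{model}, inequality \eqref{master} can be used directly, without locating the tangency points or expanding $\rho$. Assume that $\alpha,\lambda\geq0$, $\alpha+\lambda\leq1$ and $0\leq\beta<1$. The weights
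\[
p_1:=\lambda,\qquad p_2:=\frac{1-\alpha-\lambda}{1+\beta},\qquad p_3:=\frac{\alpha+\beta(1-\lambda)}{1+\beta}
\]
are then nonnegative and sum to one. Set $\kappa:=p_1p_2+p_1p_3+p_2p_3$. This number is positive whenever $\alpha,\lambda>0$, which is the case considered in~\cite{FFV}.

\begin{prop}\label{prop:model}
Let $\rho$ be given by \eqref{rho}, with parameters as above and $\kappa>0$. Then
\[
\|\G^n\|_{\ell^1}\leq\frac{14\,(1+M)}{\sqrt\kappa},\qquad n\geq3.
\]
\end{prop}

\begin{proof}
Put $z:=e^{-\mbi\theta}$ and $w:=(z-\beta)/(1-\beta z)$, so that $|z|=|w|=1$. Multiplying by $1-\beta z$, one checks that
\[
\rho=p_1z^{-1}+p_2+p_3w.
\]
Thus $\rho$ is an average of three points of the unit circle, and
\[
1-|\rho|^2=p_1p_2|z-1|^2+p_1p_3|zw-1|^2+p_2p_3|w-1|^2.
\]
Each of the three distances is at least $|\sin\theta|$, because $|1-\beta z|\leq1+\beta\leq2$ and
\[
zw-1=\frac{z^2-1}{1-\beta z},\qquad w-1=\frac{(1+\beta)(z-1)}{1-\beta z}.
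\]
Hence $|\rho|^2\leq1-\kappa\sin^2\theta$. We take $s=\sqrt n$ in \eqref{master} and use $n-2\geq n/3$ to get
\[
\|\G^n\|_{\ell^1}\leq(1+M)\sqrt n\int_\T|\rho|^{n-2}\,\md\theta\leq4(1+M)\sqrt n\int_0^{\pi/2}e^{-\kappa n\sin^2\theta/6}\,\md\theta.
\]
Since $\sin\theta\geq2\theta/\pi$ on $[0,\pi/2]$, the right-hand side is at most $(1+M)\sqrt{6\pi^3/\kappa}$, and $\sqrt{6\pi^3}<14$.
\end{proof}

This computation treats together the case $\alpha+\lambda<1$, with one wave, and the case $\alpha+\lambda=1$, where a second wave appears.

The condition $\kappa>0$ fails only when one of the weights equals one, and then $\rho$ is $z^{-1}$, $1$ or $w$. The evolution is then a shift or the identity, unless $\alpha=1$, $\lambda=0$ and $\beta>0$. In that last case $\|\G^n\|_{\ell^1}$ is unbounded. Indeed, if the powers of a finite Blaschke product have coefficients bounded in $\ell^1$, then all its zeros lie at the origin~\cite[Lemma~9]{BFLQ}.

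\subsection{Wave speed characterization}

The speeds disappeared when we summed over $j$. They can be recovered from the pointwise bound \eqref{point}. The next estimate is weaker than the Gaussian bounds known for holomorphic symbols~\cite{CF22,CF24}, but it already locates the waves and bounds their widths.

\begin{prop}\label{prop:speed}
Under the assumptions of Theorem~\ref{thm:main}, and with $s_k=n^{1/(2\mu_k)}$,
\[
|\G_j^n|\leq C\sum_{k=1}^K\frac{s_k}{s_k^2+(j-c_kn)^2},\qquad n\geq1,\quad j\in\Z.
\]
\end{prop}

\begin{proof}
For $n\leq3$ this follows from $\G_j^n=\mathcal{O}(j^{-2})$, so let $n\geq4$. We apply \eqref{point} to $f=\rho^n$, with $s$ as in the proof of Theorem~\ref{thm:main}. Write
\[
v+\mbi j=\mbi y_k+r_k,\qquad y_k:=j-c_kn,\qquad r_k:=n(\rho'/\rho+\mbi c_k).
\]
From $y_k^2\leq2|v+\mbi j|^2+2|r_k|^2$ we get
\begin{equation}\label{peetre}
\frac1{s^2+|v+\mbi j|^2}\leq\frac{2\left(1+|r_k|^2/s^2\right)}{s^2+y_k^2}.
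\end{equation}
We have $r_k(\theta_k)=0$ and $r_k'=n\omega$. Hence \eqref{local} gives $|r_k(\theta_k+\theta)|\leq Cs_k|x|^{2\mu_k-1}$ for $|\theta|\leq\varepsilon$, where $x=s_k\theta$. The arc $I_k$ thus contributes at most
\[
\frac{Cs_k}{s_k^2+y_k^2}\int_\R e^{-bx^{2\mu_k}}\left(1+x^{2\mu_k-2}\right)\left(1+x^{4\mu_k-2}\right)\md x.
\]
Outside the arcs we use \eqref{peetre} with $k=1$, together with $|r_1|\leq Cn/|\rho|$ and $s^2+|s'|+n|\omega|\leq Cn^2/|\rho|^2$. This region contributes at most
\[
\frac{Cn^4q^{n-4}}{1+y_1^2}\leq Cn^5q^{n-4}\,\frac{s_1}{s_1^2+y_1^2},
\]
and $n^5q^{n-4}$ is bounded.
\end{proof}

\section{Discussion}

\subsection{Contributions}

The proof of Theorem~\ref{thm:main} consists of one derivative computation, one comparison of a sum with an integral, and one change of variables. The Carlson--Beurling argument of~\cite{BT,BTW} is also short, and the gain over it lies mainly in the number of ingredients. Both proofs use Taylor's formula at the tangency points, the scale $n^{1/(2\mu_k)}$ and the summability of a Lorentzian. The earlier proof also needs a decomposition of $\rho^n$, a moving frame for each piece, and the Cauchy--Schwarz inequality combined with Parseval's identity. Here, one integration by parts replaces all three. The arcs $I_k$ serve only to choose $s$ and to estimate the integral of a nonnegative function. When all orders are equal to one, the constant choice $s=\sqrt n$ reduces the argument to
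\[
\|\G^n\|_{\ell^1}\leq(1+M)\sqrt n\int_\T|\rho|^{n-2}\,\md\theta,\qquad n\geq2,
\]
which holds for every smooth $\rho$ with $|\rho|\leq1$.

\subsection{Limitations and future extensions}

Lemma~\ref{lem:key} uses two derivatives of $f$, whereas the Carlson--Beurling inequality uses one. This costs nothing for the amplification factors of~\cite{FFV}, but it would matter for rough symbols. We have not reproved the Gaussian asymptotics quoted in~\cite{FFV}, nor Thom\'ee's converse to the criterion, neither of which is part of Theorem~1 there. Finally, the argument uses the scalar identity $(\rho^n)'=n(\rho'/\rho)\rho^n$. Models with transmission delays lead to matrix-valued amplification factors, and it would be interesting to find a version of \eqref{master} for them that does not require diagonalization.

\end{document}
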